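\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dsm}{d_{\mathrm{sm}}}

\title{Balanced Calibration and the Implicit Prior of\\
Raw-Score Martingale Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A post-corrected raw-score martingale posterior rescales each predictive path by
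an estimate of the Fisher information, taken either from that path or from a
pool of paths. The two choices have the same Bernstein--von Mises limit. We ask
which of them yields a Bayesian posterior at the next order. For von
Mises--Fisher models, and all exponential families with bounded sufficient
statistic, neither does: at full depth, both are at least $3/2$ times as far
from the class of smooth-prior posteriors as the Wald approximation. Their
average, however, reproduces the posterior under the prior
$\{\det I(c)\,e^{-\tr I(c)}\}^{1/4}$ with error $O(n^{-1})$ for smooth test
functions. We find the corresponding balance at every simulation depth. At depth
proportional to $n$ its error is $O(n^{-1})$ in total variation, whereas the
Fisher-preconditioned hybrid sampler has error of order $n^{-1/2}$. Centering
the draws gives the Jeffreys posterior using only simulation and score
evaluations. For von Mises--Fisher models we also prove that the balance is
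unique and that it requires depth $M\gg\sqrt n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Headings, axes and other directions are recorded as points of the unit sphere
$S^{p-1}$, $p\ge2$. The basic model for such data is the von Mises--Fisher (vMF)
family,
\begin{equation}
\label{eq:model}
p(x\mid c)=\exp\{c^\top x-\psi(c)\},\qquad c=\kappa\mu\in\R^p,
\end{equation}
with mean direction $\mu$ and concentration $\kappa$. The Bingham,
Fisher--Bingham and matrix Langevin families have the same form, with $x$
replaced by another bounded statistic. In moderate samples the posterior of
$\kappa$ is skewed to the right, and recovering such asymmetry is a main reason
to simulate a posterior when a Gaussian approximation is available.

Martingale posteriors \citep{fong2023} quantify uncertainty by simulating the
unobserved part of the population. In the parametric versions of
\citet{holmes2023} and \citet{cui2025}, each simulated observation moves the
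parameter along its score. \citet{fong2026} precondition the score by the inverse
Fisher information, prove a Bernstein--von Mises theorem, and shorten the
simulation with a Gaussian tail. \citet{wang2026} study first-order calibration
for general predictive rules, and \citet{polson2026} stress that the martingale
property leaves higher moments undetermined.

\citet{xu2026} remove the preconditioner from the recursion. They simulate
raw-score paths and apply one inverse information matrix at the end. This
calibration matrix is estimated by realized quadratic variation, either
\emph{pathwise}, from the path being corrected, or \emph{pooled} over an
ensemble. They establish a Gaussian limit, and they identify the non-Gaussian
features of the early updates as the possible advantage over a Wald
approximation.

This suggests a question that first-order theory cannot settle. \emph{Which
calibration matrix, if any, makes those non-Gaussian features the features of a
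Bayesian posterior, and what is the prior?} The choice matters because the
pathwise matrix is correlated with the displacement that it rescales.

We answer the question for every mixture of the two matrices. First, pooled
calibration reverses the skewness of the posterior, and pathwise calibration
exaggerates it. Neither improves on the Wald approximation, and the pooled
sampler becomes strictly worse as a larger share of the path is simulated
(Theorem~\ref{thm:comparison}). Second, at infinite depth the two errors are
exactly opposite. The calibration matrix
\[
\tfrac12\,\widehat I^{\mathrm{pool}}+\tfrac12\,\widehat I^{\mathrm{path}}
\qquad\text{corresponds to the prior}\qquad
\pi(c)\propto\{\det I(c)\,e^{-\tr I(c)}\}^{1/4}.
\]
Every finite depth has its own balance, with weights that do not depend on the
model, the dimension or the observed values (Theorem~\ref{thm:prior}). Third,
under a nondegeneracy condition that holds for every nonuniform vMF law, no other
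consistent mixture works, and the depth must exceed $\sqrt n$ in order of
magnitude (Theorem~\ref{thm:necessity}).

Several ingredients have a long history. The effect of Studentization on
skewness is classical \citep{hall1992}. \citet{mykland1993,mykland1995} derived
one-term expansions for martingales, for smooth test functions, in terms of their
realized and predictable quadratic variations. Our calculation is of this kind;
we prove it directly in order to obtain a remainder that is uniform in the depth,
and bounds in total variation. Posterior expansions go back to
\citet{johnson1970}, and the link between the Jeffreys prior and centering at the
maximum likelihood estimator (MLE) appears in \citet{ghosh2011}. Bootstrap
distributions are compared with posteriors beyond first order by
\citet{weng1989}, \citet{newton1994} and \citet{efron2012}. Skewed analytic
approximations attain the rate $n^{-1}$, up to logarithms, or better
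\citep{katsevich2023,durante2024,pozza2026,ma2026}. They use higher derivatives
or values of the likelihood, which the sampler studied here does not. To our
knowledge, the balance, its prior, its uniqueness and the comparison with the
Wald approximation are new.

Section~\ref{sec:method} defines the samplers and Section~\ref{sec:theory} states
the results. Section~\ref{sec:oscar} compares the predicted skewness with
published output, and Section~\ref{sec:conclusion} discusses limitations.
Complete proofs are in the Appendix.

\section{Methodology}
\label{sec:method}

\subsection{Raw-Score Predictive Resampling}

In the model \eqref{eq:model}, the score is $s(x,c)=x-\nabla\psi(c)$ and the
Fisher information is $I(c)=\nabla^2\psi(c)$. Let $c_{n,0}$ be the MLE based on
$X_{1:n}$. With $\gamma_m=(n+m)^{-1}$, the raw-score recursion is
\begin{equation}
\label{eq:recursion}
\widetilde X_{n+m}\sim p(\cdot\mid c_{n,m-1}),\qquad
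s_{n,m}=s(\widetilde X_{n+m},c_{n,m-1}),\qquad
c_{n,m}=c_{n,m-1}+\gamma_ms_{n,m}.
\end{equation}
For a depth $1\le M\le\infty$, put
\[
D_{n,M}=\sum_{m\le M}\gamma_ms_{n,m},\quad
Q_{n,M}=\sum_{m\le M}\gamma_m^2s_{n,m}s_{n,m}^\top,\quad
w_{n,M}=\sum_{m\le M}\gamma_m^2,\quad
r_{n,M}=\sum_{m>M}\gamma_m^2 .
\]
Bounded scores make these series converge almost surely. Given a calibration
matrix $\widehat I$, the Hybrid MPS-R sampler of \citet{xu2026} returns
\begin{equation}
\label{eq:output}
c_{\mathrm{out}}=c_{n,0}+\widehat I^{-1}(D_{n,M}+Z),\qquad
Z\sim N_p(0,r_{n,M}\widehat I)\ \text{ given the path}.
\end{equation}
We set $c_{\mathrm{out}}=c_{n,0}$ if $\widehat I$ is singular. Pathwise
calibration uses $Q_{n,M}/w_{n,M}$. Pooled calibration uses the average of this
matrix over $B$ independent paths.

Our benchmark is the Fisher-preconditioned hybrid sampler of \citet{fong2026},
Hybrid MPS-FP. It uses the increments $\gamma_mI(c_{n,m-1})^{-1}s_{n,m}$ in
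\eqref{eq:recursion} and returns a draw from
$N_p\{c_{n,M},r_{n,M}I(c_{n,M})^{-1}\}$.

\subsection{Mixed and Balanced Calibration}

Let $J$ be a positive definite estimate of $I(c_{n,0})$ that is independent of
the path being corrected, such as the analytic information or a pooled estimate.
For $0\le a\le1$ and $1\le L\le M$, define the \emph{mixed calibration matrix}
\begin{equation}
\label{eq:mixed}
\widehat I=(1-a)J+a\,Q_{n,L}/w_{n,L}.
\end{equation}
Write $\Pi_n^{a,L,M}$ for the law of \eqref{eq:output} given the data and $J$.
Pathwise calibration is the case $a=1$, $L=M$. Pooling from a separate ensemble
is the case $a=0$. Pooling from the output paths themselves is the case $a=1/B$,
$L=M$, with $J$ computed from the other $B-1$ paths.

It is convenient to measure the two depths by their shares of the total variance:
\[
\rho=\frac{w_{n,M}}{w_{n,\infty}}\approx\frac{M}{n+M},\qquad
\ell=\frac{w_{n,L}}{w_{n,\infty}}\approx\frac{L}{n+L}.
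\]
Define
\begin{equation}
\label{eq:balance}
a_\rho=\frac{1+\rho+\rho^2}{3(1+\rho)},\qquad
\ell_\rho=\frac{3\rho^2}{1+\rho+\rho^2},\qquad
\pi_\rho(c)=\bigl\{\det I(c)\,e^{-\ell_\rho\tr I(c)}\bigr\}^{a_\rho/2}.
\end{equation}
Note that $1/3\le a_\rho\le1/2$ and $\rho^2\le\ell_\rho\le\rho$.
\emph{Balanced calibration} takes $a=a_\rho$ and the smallest $L\le M$ for which
$\ell\ge\ell_\rho$. Table~\ref{tab:balance} lists some cases.

\begin{table}[ht]
\centering\small
\caption{Balanced calibration at three depths, with $\rho$ and $L$ given to
leading order. Priors are densities with respect to Lebesgue measure in $c$.}
\label{tab:balance}
\begin{tabular}{ccccl}
\toprule
$M$ & $\rho$ & $a$ & $L$ & Implicit prior\\
\midrule
$n/2$ & $1/3$ & $13/36$ & $3n/10$ & $(\det I)^{13/72}e^{-\tr I/24}$\\
$n$ & $1/2$ & $7/18$ & $3n/4$ & $(\det I)^{7/36}e^{-\tr I/12}$\\
$\infty$ & $1$ & $1/2$ & $\infty$ & $(\det I)^{1/4}e^{-\tr I/4}$\\
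\bottomrule
\end{tabular}
\end{table}

\paragraph{Centering.}
The balanced draw has a small mean displacement
$\xi=\E(c_{\mathrm{out}}-c_{n,0})$. Since $\E D_{n,M}=0$, an unbiased estimate
from $B$ independent paths is
\begin{equation}
\label{eq:xi}
\widehat\xi=\frac1B\sum_{b=1}^B
\bigl\{(\widehat I^{(b)})^{-1}-J^{-1}\bigr\}D_{n,M}^{(b)},
\end{equation}
where the term in $J^{-1}$ is a control variate. Subtracting $\xi$ changes the
implicit prior to the Jeffreys prior $\pi_{\mathrm{Jef}}=(\det I)^{1/2}$.
Algorithm~\ref{alg:balanced} includes this step.

\begin{algorithm}[ht]
\caption{Balanced and Centered Raw-Score Sampler}
\label{alg:balanced}
\small
\begin{algorithmic}[1]
\Require MLE $c_{n,0}$, sample size $n$, depth $M$, ensemble size $B$.
\State Compute $\rho$ and the balanced pair $(a,L)$ from \eqref{eq:balance}.
\State Simulate $B$ paths and let $J$ be the average of $Q_{n,M}^{(b)}/w_{n,M}$.
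\State Simulate $B$ further paths and compute $\widehat\xi$ from
\eqref{eq:mixed} and \eqref{eq:xi}.
\For{each required draw, in parallel,}
\State Simulate a new path by \eqref{eq:recursion} and form $\widehat I$ by
\eqref{eq:mixed}.
\State Draw $c_{\mathrm{out}}$ by \eqref{eq:output} and return
$c_{\mathrm{out}}-\widehat\xi$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees for Balanced Calibration}
\label{sec:theory}

We first compute the effect of the calibration matrix at order $n^{-1/2}$. We
then show that balance is sufficient, that it is necessary, and that the existing
samplers fall short by an explicit factor. The results hold for general bounded
exponential families and are specialized to the vMF model afterwards.

\begin{assumption}[Bounded exponential family]
\label{ass:model}
The densities \eqref{eq:model} are taken with respect to a finite measure on
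$\R^p$ whose support is bounded and is not contained in an affine hyperplane. The
MLE exists and lies in a fixed compact set $K$.
\end{assumption}

All statements are conditional on the data. Under independent sampling from
$p(\cdot\mid c_*)$ we have $c_{n,0}\to c_*$ almost surely, so the condition on
the MLE holds eventually. A possibly improper prior is \emph{regular} if its
density is positive, twice continuously differentiable and at most $Ce^{C\|c\|}$
for some $C$. Its posterior is denoted by $\Pi_n^\pi$. The priors $\pi_\rho$ and
$\pi_{\mathrm{Jef}}$ are regular because $I$ is smooth, bounded and positive
definite.

Put
\[
H=I(c_{n,0}),\qquad \Delta=\|J-H\|_{\mathrm{op}},\qquad
\eps=w_{n,\infty}^{1/2}\sim n^{-1/2},
\]
and identify a law for $c$ with the law of $Y=H^{1/2}(c-c_{n,0})/\eps$. Let
$\dtv$ be half the total variation norm of the difference of two measures. Let
$\dsm$ be the largest difference between their integrals over $f\in C_b^6(\R^p)$
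with $\max_{0\le k\le6}\|D^kf\|_\infty\le1$. A statement about the distance $d$
holds in both of the following senses:
\[
d=\dsm\ \text{ for all } M\le\infty,\qquad\qquad
d=\dtv\ \text{ for } M\le\Lambda n,\ \text{with any fixed }\Lambda<\infty .
\]
Bounds hold for all sufficiently large $n$. Constants may depend on the model,
$K$, $\Lambda$ and a given prior, but not on $n$, $a$, $L$, $M$ or $J$.

\subsection{Second-Order Effect of the Calibration Matrix}

Let $\tau$ be the third-moment tensor of $H^{-1/2}s(X,c_{n,0})$ for
$X\sim p(\cdot\mid c_{n,0})$, and let $\tau^H$ be the symmetrization of
$\tau[\cdot,\cdot,H\cdot]$. In an orthonormal basis in which
$H=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$,
\[
\tau_{ijk}=\frac{\partial_{ijk}\psi(c_{n,0})}{(\lambda_i\lambda_j\lambda_k)^{1/2}},
\qquad
\tau^H_{ijk}=\frac{\lambda_i+\lambda_j+\lambda_k}{3}\,\tau_{ijk}.
\]
We also need the vectors $z=H^{-1/2}\nabla\log\det I(c_{n,0})$ and
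$z'=H^{-1/2}\nabla\tr I(c_{n,0})$. Differentiation gives
\begin{equation}
\label{eq:contractions}
z_i=\sum\nolimits_j\tau_{ijj},\qquad z'_i=\sum\nolimits_j\lambda_j\tau_{ijj}.
\end{equation}
For a vector $\beta$ and a symmetric tensor $\chi$, let $\Psi(\beta,\chi)$ be the
signed measure with density $1+\eps q_{\beta,\chi}$ with respect to $N_p(0,\Id)$,
where
\[
q_{\beta,\chi}(y)=\beta^\top y+\frac16\sum_{i,j,k}\chi_{ijk}\He_{ijk}(y),\qquad
\He_{ijk}(y)=y_iy_jy_k-\delta_{ij}y_k-\delta_{ik}y_j-\delta_{jk}y_i .
\]
Thus $\beta$ describes location and $\chi$ describes skewness.

\begin{proposition}[Posterior and sampler to second order]
\label{prop:expansion}
Under Assumption~\ref{ass:model}, every regular prior satisfies
\begin{equation}
\label{eq:bayes}
\dtv\{\Pi_n^\pi,\Psi(\beta_\pi,-\tau)\}\le C/n,\qquad
\beta_\pi=H^{-1/2}\nabla\log\pi(c_{n,0})-z/2 .
\end{equation}
Every mixed calibration satisfies
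\begin{equation}
\label{eq:expansion}
d\{\Pi_n^{a,L,M},\Psi(\beta,-\tau+U\tau+V\tau^H)\}
\le C\Bigl(\frac1n+\frac{a^2}{L}+\Delta\Bigr),
\end{equation}
where $\beta=-a\{(1-\ell/2)z+(\ell/2)z'\}$ and
\begin{equation}
\label{eq:UV}
U=1+\rho-\frac{\rho^2}2-3a(1+\rho)\Bigl(1-\frac\ell2\Bigr),\qquad
V=\frac32\{\rho^2-a(1+\rho)\ell\}.
\end{equation}
\end{proposition}

Appendix~\ref{app:expansion} gives the proof. Expansion \eqref{eq:bayes} is
classical. It shows that, at this order, the prior affects location only. A
sampler can therefore be Bayesian to second order only if $U\tau+V\tau^H$
vanishes. The term in $\tau$ involves the asymmetry of the individual scores. The
term in $\tau^H$ arises because the information changes along the path.

At $L=M=\infty$, formula \eqref{eq:UV} becomes
\[
U=V=\tfrac32(1-2a),
\]
so one weight removes both errors. The reason is that $(1+x/2)^{-1}$ and
$(1+x)^{-1/2}$ agree to first order, and averaging the two matrices therefore
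Studentizes the path. Studentization removes the skewness caused by the changing
variance and multiplies the skewness of the increments by $-2$. For harmonic step
sizes the latter is
$\tau\sum_m\gamma_m^3/w_{n,\infty}^{3/2}\approx\tau/(2\sqrt n)$. The product
$-\tau/\sqrt n$ is the skewness of the posterior.

\subsection{The Implicit Prior}

\begin{theorem}[Balanced calibration is Bayesian to second order]
\label{thm:prior}
Suppose that Assumption~\ref{ass:model} holds, that
$\Delta\le\lambda_{\min}(H)/2$, and that $(a,L)$ is balanced. Put
$\delta_n=(n\rho^2)^{-1}+\Delta$. Then:
\begin{enumerate}
\item[(i)] $d(\Pi_n^{a,L,M},\Pi_n^{\pi_\rho})\le C\delta_n$.
\item[(ii)] The law of $c_{\mathrm{out}}-\xi$ is within $d$-distance $C\delta_n$
of the Jeffreys posterior.
\item[(iii)] For any regular prior $\pi$, the law of
$c_{\mathrm{out}}-\xi+n^{-1}J^{-1}\nabla\log(\pi/\pi_{\mathrm{Jef}})(c_{n,0})$ is
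within $d$-distance $C\delta_n$ of $\Pi_n^\pi$.
\end{enumerate}
In particular, if $M\asymp n$ and $\Delta=O(n^{-1})$, all three errors are
$O(n^{-1})$ in total variation.
\end{theorem}

\begin{proof}[Proof sketch]
The pair $(a_\rho,\ell_\rho)$ solves $U=V=0$. By \eqref{eq:contractions}, the
remaining location term is built from the gradients of $\log\det I$ and $\tr I$,
so it is the location term of a prior. The Jeffreys prior has $\beta_\pi=0$,
which explains (ii). See Appendix~\ref{app:prior} for details.
\end{proof}

No smoothness of the law of $X$ is assumed, so the total variation bounds also
cover discrete families. The next result shows that $J$ and $\xi$ can be
estimated from simulated scores without losing the rate.

\begin{proposition}[Ensemble error]
\label{prop:ensemble}
Under Assumption~\ref{ass:model}, the pooled estimate from $B$ paths of depth $M$
satisfies $\E\Delta^2\le C[n^{-2}+\{B\min(M,n)\}^{-1}]$. In the setting of
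Theorem~\ref{thm:prior}, conditionally on $J$,
\[
n\,\E\|\widehat\xi-\xi\|^2\le C\{(n\rho^2)^{-1}+\Delta^2\}/B .
\]
Hence, for $M\asymp n$ and $B\ge n$, the output law of
Algorithm~\ref{alg:balanced}, given its two ensembles, is within $O_p(n^{-1})$ of
the Jeffreys posterior in total variation.
\end{proposition}

\subsection{Uniqueness of the Balance and the Minimal Depth}

We now let $a$, $L$ and $M$ depend on $n$. The condition $a^2/L\to0$ below
ensures that the calibration matrix is consistent.

\begin{theorem}[Characterization]
\label{thm:necessity}
Suppose that Assumption~\ref{ass:model} holds, that $c_{n,0}\to c_*$, and that
$\tau$ and $\tau^H$, evaluated at $c_*$, are linearly independent. Let
$\rho\to\rho_0\in[0,1]$, $a^2/L\to0$ and $\Delta=o(n^{-1/2})$. There is a regular
prior $\pi$ with
\begin{equation}
\label{eq:match}
d(\Pi_n^{a,L,M},\Pi_n^\pi)=o(n^{-1/2})
\end{equation}
if and only if
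\begin{equation}
\label{eq:conditions}
a\to a_{\rho_0},\qquad \ell\to\ell_{\rho_0},\qquad L/\sqrt n\to\infty .
\end{equation}
In that case, a regular prior satisfies \eqref{eq:match} if and only if
$\nabla\log\pi(c_*)=\nabla\log\pi_{\rho_0}(c_*)$.
\end{theorem}

\begin{proof}[Proof sketch]
Noise in the pathwise matrix inflates the spread of the draw by a relative amount
of order $a^2/L$. This perturbation is even, while a prior produces an odd
perturbation at order $n^{-1/2}$. Hence \eqref{eq:match} forces
$a^2/L=o(n^{-1/2})$. Proposition~\ref{prop:expansion} then forces $U,V\to0$. See
Appendix~\ref{app:necessity} for details.
\end{proof}

\paragraph{Specialization to the vMF model.}
Write $A(\kappa)=I_{p/2}(\kappa)/I_{p/2-1}(\kappa)$ for the usual ratio of
modified Bessel functions, so that $\nabla\psi(c)=A(\kappa)\mu$.

\begin{corollary}[The implicit vMF prior]
\label{cor:vmf}
In the vMF model, $\tau$ and $\tau^H$ are linearly independent at every
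$c_*\ne0$. Under \eqref{eq:conditions}, with $\rho\to\rho_0$ and
$\Delta=o(n^{-1/2})$, the only regular prior that satisfies \eqref{eq:match} for
all $c_*\neq0$ is, up to a constant,
\[
\pi_{\rho_0}(c)\propto
\Bigl[A'(\kappa)\{A(\kappa)/\kappa\}^{p-1}
\exp\{\ell_{\rho_0}A(\kappa)^2\}\Bigr]^{a_{\rho_0}/2},\qquad\kappa=\|c\| .
\]
If the first coordinate points along the mean direction, then
$\tau_{111}=A''(\kappa)/A'(\kappa)^{3/2}<0$.
\end{corollary}

\paragraph{Practical implications for the depth.}
When $\sqrt n\ll M\ll n$, the choice $a=1/3$, $L=M$ satisfies
\eqref{eq:conditions}, and the prior is $(\det I)^{1/6}$. Here $U$, $V$ and
$\beta-\beta_{\pi_0}$ are $O(M/n)$, so Proposition~\ref{prop:expansion} bounds
the total variation error by $C(M^{-1}+Mn^{-3/2}+\Delta)$. With $J=H$ and
$M\asymp n^{3/4}$, this is $O(n^{-3/4})$. A fixed depth, which suffices for the
Bernstein--von Mises limit, does not suffice for \eqref{eq:match}.

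\subsection{Comparison with the Existing Samplers}

For a sequence of laws $\Pi_n$, define its second-order distance from the
Bayesian posteriors by
\[
\mathcal E=\inf_{\pi\ \mathrm{regular}}\ \liminf_{n\to\infty}\
\sqrt n\,\dtv(\Pi_n,\Pi_n^\pi).
\]
Each sampler is thus compared with the prior most favorable to it. Let
$\mathcal E_{\mathrm W}$ be the value for the Wald approximation
$N_p\{c_{n,0},(nH)^{-1}\}$.

\begin{theorem}[Pooled, pathwise and preconditioned samplers]
\label{thm:comparison}
Suppose that Assumption~\ref{ass:model} holds, that $c_{n,0}\to c_*$ with
$\nabla^3\psi(c_*)\ne0$, and that $\rho\to\rho_0\in[0,1]$. Then
$0<\mathcal E_{\mathrm W}<\infty$. In (i) and (ii), assume also that
$a^2/L+\Delta=o(n^{-1/2})$.
\begin{enumerate}
\item[(i)] For pooled calibration, and whenever $a\to0$,
\[
\mathcal E\ge(1+\rho_0-\rho_0^2/2)\,\mathcal E_{\mathrm W}.
\]
On $0\le\rho_0<1$, $\mathcal E$ is a strictly increasing function of $\rho_0$
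that starts at $\mathcal E_{\mathrm W}$.
\item[(ii)] For pathwise calibration,
\[
\mathcal E\ge(2+\rho_0/2-\rho_0^2)\,\mathcal E_{\mathrm W}
\ge\tfrac32\,\mathcal E_{\mathrm W}.
\]
\item[(iii)] For Hybrid MPS-FP with $\rho_0<1$,
$\mathcal E=(1-\rho_0)^2\,\mathcal E_{\mathrm W}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The leading error is the Gaussian $L^1$ distance from the cubic polynomial with
coefficients $U\tau+V\tau^H$ to the linear functions. In (i) and (ii), $U$ and
$V$ have the same sign. A resolvent of an Ornstein--Uhlenbeck semigroup then maps
this polynomial to $U$ times the Wald error, and the resolvent is an $L^1$
contraction. See Appendix~\ref{app:comparison} for details.
\end{proof}

At depth $M=n$, for example, the ratio $\mathcal E/\mathcal E_{\mathrm W}$ is at
least $11/8$ for pooled calibration and at least $2$ for pathwise calibration. It
equals $1/4$ for Hybrid MPS-FP. By Theorem~\ref{thm:prior} it equals $0$ for
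balanced calibration, which needs no matrix inversion along the path.

\section{Illustration: Published OSCAR Summaries}
\label{sec:oscar}

By Proposition~\ref{prop:expansion} and Corollary~\ref{cor:vmf}, the radial
skewness coefficient is $-\tau_{111}>0$ for a vMF posterior. Under pooled
calibration it is $\{\rho-\rho^2/2+\frac32\rho^2A'(\kappa)\}\tau_{111}<0$. We
therefore expect credible intervals for $\kappa$ to lean in opposite directions.

Table~4 of \citet{xu2026} reports means and equal-tailed $95\%$ intervals for
$\kappa$ in two samples of $64$ ocean-current directions. Table~\ref{tab:oscar}
computes the asymmetry of those intervals. It is negative in all four raw-score
analyses and positive in the other four. The entries contain Monte Carlo error,
so we use them only as a check on signs.

\begin{table}[ht]
\centering\small
\caption{The quantity $(\text{upper limit}-\text{mean})-(\text{mean}-\text{lower
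limit})$ for the intervals for $\kappa$ reported by \citet{xu2026}. MPS-R is
their raw-score sampler without a Gaussian tail.}
\label{tab:oscar}
\begin{tabular}{lcccc}
\toprule
& MCMC & Hybrid MPS-FP & MPS-R & Hybrid MPS-R\\
\midrule
Summer & $+0.167$ & $+0.089$ & $-0.131$ & $-0.057$\\
Winter & $+0.108$ & $+0.098$ & $-0.068$ & $-0.048$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sec:conclusion}

The deviation of a path's quadratic variation from the ensemble average carries
information about the third derivative of the log-likelihood. Pooling discards
this information and pathwise calibration gives it too much weight. With the
weights \eqref{eq:balance}, a sampler defined without a prior agrees to second
order with the posterior of an explicit one.

The results have several limits. They are asymptotic, with fixed dimension and
bounded natural parameter, and we have not run a simulation study. When $M/n$ is
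unbounded, the upper bounds are proved only for smooth test functions, although
the lower bounds of Theorem~\ref{thm:comparison}(i) and (ii) remain in total
variation. The comparison concerns agreement with posteriors. Its leading errors
are odd, so it does not conflict with the good two-sided coverage reported by
\citet{xu2026}. Finally, the balance uses the identity between the third moment
of the score and minus the third derivative of the log-density, which holds in
the natural parameter of an exponential family. Other parameterizations and
curved families introduce further terms.

\appendix
\section{Appendix}

\subsection{Auxiliary Results}
\label{app:aux}

We work in an eigenbasis of $H$; the samplers and distances are equivariant under
rotations. The eigenvalues of $H$ are bounded above and away from zero on $K$.
Each derivative of $\psi$ of positive order is a cumulant of a bounded vector and
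is therefore bounded on $\R^p$. Throughout, $G\sim N_p(0,\Id)$ is independent of
the path, $G_t=\sqrt t\,G$, and $P_th(x)=\E h(x+G_t)$. We write $\E_m$ for
expectation given the first $m$ predictive steps.

\paragraph{Weights.}
Put $g_m=\gamma_m/\eps$ and $t_m=\sum_{j\le m}g_j^2$, so that $t_L=\ell$ and
$t_M=\rho$. Comparison with integrals gives
$(n+m+1)^{-1}\le r_{n,m}\le(n+m)^{-1}$ for $m\ge0$. Hence
\[
(n+1)^{-1}\le\eps^2\le n^{-1},\qquad g_m\le\eps,\qquad
0\le g_m-\eps(1-t_m)\le\eps^3 .
\]
Since $t_m^2-t_{m-1}^2=2g_m^2t_m-g_m^4$, for $1\le N\le\infty$ we obtain
\begin{equation}
\label{eq:sums}
\sum_{m\le N}g_m^2t_m=t_N\Bigl\{\frac{t_N}2+O(\eps^2)\Bigr\},\qquad
\sum_{m\le N}g_m^3=\eps t_N\Bigl\{1-\frac{t_N}2+O(\eps^2)\Bigr\}.
\end{equation}
Let $v_m=g_m^2/\ell$ for $m\le L$ and $v_m=0$ for $m>L$, and put
$\eta=(n^{-1}+L^{-1})^{1/2}\ge\eps$. The same integral comparison gives
$\ell\asymp\min(L/n,1)$. Thus $\sum v_m=1$ and
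\begin{equation}
\label{eq:v}
L^{-1}\le\sum\nolimits_m v_m^2\le\eps^2/\ell\le C\eta^2 .
\end{equation}

\paragraph{The standardized path.}
Define
\[
u_m=H^{-1/2}s_{n,m},\qquad S_m=\sum_{j\le m}g_ju_j,\qquad
W^{(m)}=\sum_{j\le m}v_j(u_ju_j^\top-\Id),\qquad W=W^{(L)} .
\]
The $u_m$ are bounded martingale differences, and
$c_{n,m}-c_{n,0}=\eps H^{1/2}S_m$. Taylor's theorem for $\nabla^2\psi$ and
$\nabla^3\psi$ gives
\begin{equation}
\label{eq:moments}
\begin{aligned}
\E_{m-1}(u_{m,i}u_{m,j})&=\delta_{ij}
+\eps\sum\nolimits_k\tau_{ijk}\lambda_kS_{m-1,k}+O(\eps^2\|S_{m-1}\|^2),\\
\E_{m-1}(u_{m,i}u_{m,j}u_{m,k})&=\tau_{ijk}+O(\eps\|S_{m-1}\|).
\end{aligned}
\end{equation}
Because $\sum g_m^2=1$, the Azuma--Hoeffding inequality gives
$\E_N\|S_m-S_N\|^r\le C_r$ for $m\ge N\ge0$ and every $r\geq1$. Split $W^{(m)}$
into its martingale part and its predictable part. The first has $L^r$ norm
$O(\eta)$ by the same inequality and \eqref{eq:v}. The second has $L^r$ norm
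$O(\eps)$ by \eqref{eq:moments}. Therefore
\begin{equation}
\label{eq:W}
\sup\nolimits_m\E\|W^{(m)}\|^r\le C_r\eta^r .
\end{equation}

Let $\mathcal P_k$ be the class of $C^k$ functions whose derivatives of orders
$0,\dots,k$ are bounded by $C(1+\|x\|)^r$ for some $C$ and $r$. The constants in
the next lemma depend on $h$ only through $C$ and $r$.

\begin{lemma}[Displacement and quadratic variation]
\label{lem:joint}
Let $1\le L\le M\le\infty$.
\begin{enumerate}
\item[(a)] If $h\in\mathcal P_3$ and $N\le M$ is finite, then for some $r$,
\[
|\E_Nh(S_M)-P_{\rho-t_N}h(S_N)|\le C\eps(1+\|S_N\|)^r .
\]
\item[(b)] If $h\in\mathcal P_6$, then
\[
\E h(S_M)=\E h(G_\rho)+\frac\eps6\sum_{i,j,k}\tau_{ijk}
\Bigl(\rho-\frac{\rho^2}2+\frac32\rho^2\lambda_k\Bigr)
\E\,\partial_{ijk}h(G_\rho)+O(\eps^2).
\]
\item[(c)] If $h\in\mathcal P_4$, then
\[
\E\{W_{ij}h(S_M)\}=\eps\sum_k\tau_{ijk}
\Bigl(1-\frac\ell2+\frac\ell2\lambda_k\Bigr)\E\,\partial_kh(G_\rho)+O(\eps\eta).
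\]
\end{enumerate}
These statements hold for any bounded martingale differences satisfying
\eqref{eq:moments} with bounded real numbers $\lambda_k$.
\end{lemma}

\begin{proof}
Put $h_m=P_{\rho-t_m}h$. These functions lie in the same class as $h$, uniformly
in $m$, and $h_{m-1}(x)=\E h_m(x+g_mG)$. Write $O^*(x)$ for a term bounded by
$Cx(1+\|S_{m-1}\|)^r$; it has norm $O(x)$ in every $L^{r'}$, $r'<\infty$. If
$M=\infty$, the telescoping sums below converge because $h_m(S_m)\to h(S_\infty)$
and $W^{(m)}\to W$ almost surely, with bounded moments of all orders. Let
\[
\zeta_m=\E_{m-1}h_m(S_m)-h_{m-1}(S_{m-1}).
\]

(a) Expand $h_m(S_{m-1}+g_mu_m)$ and $h_m(S_{m-1}+g_mG)$ to second order about
$S_{m-1}$. The linear terms have conditional mean zero, the covariances differ by
$O^*(\eps)$, and the expected remainders are $O^*(g_m^3)$. Thus
$\zeta_m=O^*(\eps g_m^2)$. Summing over $N<m\le M$ and applying $\E_N$ proves
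(a). Taking $N=0$ and horizon $m$, and using $\|S_m-S_{m-1}\|\le C\eps$, we also
obtain
\begin{equation}
\label{eq:replace}
\E\varphi(S_{m-1})=\E\varphi(G_{t_m})+O(\eps),\qquad\varphi\in\mathcal P_3 .
\end{equation}

(b) Expansion to third order and \eqref{eq:moments} give
\[
\zeta_m=\sum_{i,j,k}\tau_{ijk}\Bigl\{
\frac{\eps g_m^2}2\lambda_kS_{m-1,k}\,\partial_{ij}h_m(S_{m-1})
+\frac{g_m^3}6\,\partial_{ijk}h_m(S_{m-1})\Bigr\}+O^*(\eps^2g_m^2).
\]
Apply \eqref{eq:replace} to $x_k\partial_{ij}h_m(x)$ and to
$\partial_{ijk}h_m(x)$. Gaussian integration by parts gives
$\E\{G_{t,k}\varphi(G_t)\}=t\,\E\partial_k\varphi(G_t)$, and the semigroup
property gives $\E\partial_{ijk}h_m(G_{t_m})=\E\partial_{ijk}h(G_\rho)$. Hence
\[
\E\zeta_m=\sum_{i,j,k}\tau_{ijk}
\Bigl(\frac\eps2\lambda_kg_m^2t_m+\frac{g_m^3}6\Bigr)\E\partial_{ijk}h(G_\rho)
+O(\eps^2g_m^2).
\]
Sum over $m\le M$ and use \eqref{eq:sums}.

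(c) The $m$th increment of $W^{(m)}_{ij}h_m(S_m)$ is
\[
W^{(m-1)}_{ij}\{h_m(S_m)-h_{m-1}(S_{m-1})\}
+v_m(u_{m,i}u_{m,j}-\delta_{ij})h_m(S_m).
\]
The first term has expectation $\E(W^{(m-1)}_{ij}\zeta_m)=O(\eta\eps g_m^2)$, by
\eqref{eq:W} and the Cauchy--Schwarz inequality. For the second, expand $h_m$ to
first order about $S_{m-1}$. By \eqref{eq:moments}, its conditional expectation
is
\[
v_m\Bigl[\sum\nolimits_k\tau_{ijk}\{\eps\lambda_kS_{m-1,k}h_m(S_{m-1})
+g_m\partial_kh_m(S_{m-1})\}+O^*(\eps^2)\Bigr].
\]
By \eqref{eq:replace} and integration by parts, its expectation is
\[
v_m\Bigl[\sum\nolimits_k\tau_{ijk}(\eps\lambda_kt_m+g_m)\E\partial_kh(G_\rho)
+O(\eps^2)\Bigr].
\]
Sum over $m$ and use \eqref{eq:sums} with $N=L$.
\end{proof}

\begin{lemma}[An $L^1$ comparison]
\label{lem:mehler}
Fix $H\succ0$ and a symmetric tensor $\tau\ne0$, and let
\[
e(U,V)=\tfrac12\min_{\beta\in\R^p}\E\,|q_{\beta,\,U\tau+V\tau^H}(G)| .
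\]
Then $e(1,0)>0$, $e(U,V)=|U|\,e(1,V/U)$ for $U\neq0$, and $x\mapsto e(1,x)$ is
nondecreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
A polynomial of degree three is at positive $L^1$ distance from the
finite-dimensional space of linear functions, so $e(1,0)>0$. Homogeneity is
immediate. For monotonicity, consider the Mehler operators
\[
T_tq(y)=\E\,q\{e^{-tH/3}y+(\Id-e^{-2tH/3})^{1/2}G\}.
\]
They are Markov operators preserving $N_p(0,\Id)$, and hence contractions of its
$L^1$ space. They preserve linear functions and multiply $\He_{ijk}$ by
$e^{-t\bar\lambda}$, where $\bar\lambda=(\lambda_i+\lambda_j+\lambda_k)/3$. For
$0\le x<x'$, the operator
\[
T=\frac x{x'}\,T_0+\Bigl(1-\frac x{x'}\Bigr)\int_0^\infty e^{-t}\,T_{x't}\,dt
\]
is also a contraction preserving linear functions. It multiplies $\He_{ijk}$ by
$(1+x\bar\lambda)/(1+x'\bar\lambda)$. It therefore maps
$q_{\beta,\tau+x'\tau^H}$ to $q_{\tilde\beta,\tau+x\tau^H}$ for some
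$\tilde\beta$, which proves $e(1,x)\le e(1,x')$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:expansion}}
\label{app:expansion}

\paragraph{The posterior.}
Write $c=c_{n,0}+\theta$ with $\theta=\eps H^{-1/2}y$. By the likelihood
equation, the posterior density of $Y$ is proportional to
\[
\varpi(y)=\frac{\pi(c)}{\pi(c_{n,0})}e^{-n\mathcal B(\theta)},\qquad
\mathcal B(\theta)=\psi(c)-\psi(c_{n,0})-\theta^\top\nabla\psi(c_{n,0}).
\]
Uniformly on $K$, there is $k>0$ with $\mathcal B(\theta)\ge k\|\theta\|^2$ for
$\|\theta\|\le1$. By convexity, $\mathcal B(\theta)\ge k\|\theta\|$ for
$\|\theta\|\ge1$. The growth condition on $\pi$ makes the integral of $\varpi$
over $\|\theta\|>1$ exponentially small in $n$.

On $\|\theta\|\le1$, write $\varpi(y)=\exp\{-\|y\|^2/2+\omega(y)\}$. Taylor's
theorem, $n\eps^2=1+O(\eps^2)$ and \eqref{eq:contractions} give
\begin{align*}
\omega(y)&=\eps\{y^\top H^{-1/2}\nabla\log\pi(c_{n,0})-\tau[y,y,y]/6\}
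+O\{\eps^2(1+\|y\|^4)\}\\
&=\eps q_{\beta_\pi,-\tau}(y)+O\{\eps^2(1+\|y\|^4)\}.
\end{align*}
Here $|e^\omega-1-\omega|\le\omega^2\max(1,e^\omega)$, and
$e^{-\|y\|^2/2}\max(1,e^{\omega})\le Ce^{-k'\|y\|^2}$ for some $k'>0$. It follows
that $\varpi$ differs from $e^{-\|y\|^2/2}(1+\eps q_{\beta_\pi,-\tau})$ by
$O(\eps^2)$ in $L^1(\R^p)$. Since $q_{\beta_\pi,-\tau}$ is odd, normalization
gives \eqref{eq:bayes}. The constants are uniform over the priors $\pi_\rho$,
$0\le\rho\le1$.

\paragraph{The sampler.}
We may assume $\Delta\le1$. Write $H^{-1/2}\widehat IH^{-1/2}=\Id+R$, so that
\begin{equation}
\label{eq:R}
R=aW+(1-a)R_J,\qquad R_J=H^{-1/2}JH^{-1/2}-\Id,\qquad\|R_J\|\le C\Delta .
\end{equation}
Let $\sigma^2=1-\rho$. Given the path, $Y$ is Gaussian with mean
$(\Id+R)^{-1}S_M$ and covariance $\sigma^2(\Id+R)^{-1}$. Thus
$\E f(Y)=\E F(S_M,R)$, where
\[
F(x,R)=\E f\{(\Id+R)^{-1}x+\sigma(\Id+R)^{-1/2}G\},
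\]
and $F(x,R)=f(0)$ if $\Id+R$ is singular.

Let $f$ be a test function for $\dsm$ or, if $M\le\Lambda n$, any measurable
function with $|f|\le1$. In the second case
$\sigma^2\ge n/(n+M+1)\ge(\Lambda+2)^{-1}$. In both cases $F_0=P_{\sigma^2}f$ has
uniformly bounded derivatives up to order six. Moreover, on $\|R\|\le1/2$, the
second derivatives of $F$ in $R$ are bounded by $C(1+\|x\|)^2$. These bounds
follow by differentiating $f$ in the first case and the Gaussian density in the
second. Consequently
\begin{equation}
\label{eq:taylor}
F(x,R)=F_0(x)-\sum_{i,j}R_{ij}h_{ij}(x)+O\{\|R\|^2(1+\|x\|)^2\},\qquad
h_{ij}=x_j\partial_iF_0+\frac{\sigma^2}2\partial_{ij}F_0 .
\end{equation}
This also holds for $\|R\|>1/2$, because $|F|\le1$ and
$|h_{ij}(x)|\le C(1+\|x\|)$. By \eqref{eq:W} and \eqref{eq:R},
\[
\E f(Y)=\E F_0(S_M)-a\sum_{i,j}\E\{W_{ij}h_{ij}(S_M)\}+O(a^2\eta^2+\Delta).
\]
Put $f_i=\E\{f(G)G_i\}$ and $f_{ijk}=\E\{f(G)\He_{ijk}(G)\}$. Then
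$\E F_0(G_\rho)=\E f(G)$, $\E\partial_iF_0(G_\rho)=f_i$ and
$\E\partial_{ijk}F_0(G_\rho)=f_{ijk}$. Integration by parts gives
\[
\E\partial_kh_{ij}(G_\rho)
=\delta_{jk}f_i+\Bigl(\rho+\frac{\sigma^2}2\Bigr)f_{ijk}
=\delta_{jk}f_i+\frac{1+\rho}2f_{ijk}.
\]
Apply Lemma~\ref{lem:joint}(b) to $F_0$ and Lemma~\ref{lem:joint}(c) to $h_{ij}$.
The result is
\begin{align*}
\E f(Y)={}&\E f(G)-\eps a\sum_{i,j}\tau_{ijj}
\Bigl(1-\frac\ell2+\frac\ell2\lambda_j\Bigr)f_i\\
&+\frac\eps6\sum_{i,j,k}\tau_{ijk}\Bigl\{\rho-\frac{\rho^2}2
+\frac32\rho^2\lambda_k-3a(1+\rho)
\Bigl(1-\frac\ell2+\frac\ell2\lambda_k\Bigr)\Bigr\}f_{ijk}\\
&+O(\eps^2+a\eps\eta+a^2\eta^2+\Delta).
\end{align*}
By \eqref{eq:contractions}, the coefficient of $f_i$ is $\eps\beta_i$. The
expression in braces is $U-1+V\lambda_k$. Since $\tau_{ijk}f_{ijk}$ is symmetric,
$\lambda_k$ may be replaced by $(\lambda_i+\lambda_j+\lambda_k)/3$. The remainder
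is $O(n^{-1}+a^2/L+\Delta)$, which proves \eqref{eq:expansion}. \qed

\subsection{Proofs of Theorem \ref{thm:prior} and Proposition \ref{prop:ensemble}}
\label{app:prior}

\begin{proof}[Proof of Theorem \ref{thm:prior}]
Equations \eqref{eq:balance} and \eqref{eq:UV} give the identities
\begin{equation}
\label{eq:algebra}
U+V=3(1+\rho)(a_\rho-a),\qquad
V=\tfrac32(1+\rho)(a_\rho\ell_\rho-a\ell),\qquad
a_\rho(3-\ell_\rho)=1 .
\end{equation}
By the last of these,
\begin{equation}
\label{eq:location}
\beta_{\pi_\rho}=\frac{a_\rho-1}2\,z-\frac{a_\rho\ell_\rho}2\,z'
=-a_\rho\Bigl\{\Bigl(1-\frac{\ell_\rho}2\Bigr)z+\frac{\ell_\rho}2z'\Bigr\}.
\end{equation}
Balanced calibration has $a=a_\rho$ and $0\le\ell-\ell_\rho\le\eps^2$. Hence $U$,
$V$ and $\beta-\beta_{\pi_\rho}$ are $O(\eps^2)$. Also $\rho^2\le\ell\le L/n$, so
$\eta^2\le2/(n\rho^2)$. Part (i) follows from Proposition~\ref{prop:expansion}.

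Since $a\le1/2$ and $\|R_J\|\le1/2$, we have $\Id+R\succeq\Id/4$. Use
$(\Id+R)^{-1}=\Id-R+R(\Id+R)^{-1}R$, the identity $\E S_M=0$, and
Lemma~\ref{lem:joint}(c) with $h(x)=x_j$. They give
\[
H^{1/2}\xi/\eps=\E\{(\Id+R)^{-1}S_M\}
=-a\,\E(WS_M)+O(\eta^2+\Delta^2)=\eps\beta+O(\delta_n).
\]
For bounded $\beta$, $\tilde\beta$ and $\chi$, Taylor's theorem in $L^1$ shows
that
\begin{equation}
\label{eq:shift}
\dtv\bigl\{\Psi(\beta,\chi)\text{ translated by }\eps\tilde\beta+x,\
\Psi(\beta+\tilde\beta,\chi)\bigr\}\le C(\eps^2+\|x\|).
\end{equation}
Both distances are invariant under a common translation. The centered law is
therefore within $C\delta_n$ of $\Psi(0,-\tau)$. Since
$\beta_{\pi_{\mathrm{Jef}}}=0$, this proves (ii). On the scale of $Y$, the extra
shift in (iii) is $\eps\beta_\pi+O(\eps^2+\Delta)$, so (iii) follows from
\eqref{eq:shift} and \eqref{eq:bayes}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ensemble}]
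For the pooled estimate, $R_J$ is an average of $B$ independent copies of $W$
with $L=M$. By \eqref{eq:moments} and $\E S_m=0$, we have $\E W=O(\eps^2)$.
Together with \eqref{eq:W}, this proves the first bound.

After multiplication by $H^{1/2}/\eps$, a summand of \eqref{eq:xi} equals
\[
\{(\Id+R)^{-1}-(\Id+R_J)^{-1}\}S_M=a(\Id+R)^{-1}(R_J-W)(\Id+R_J)^{-1}S_M .
\]
Its second moment is $O(\eta^2+\Delta^2)$. Given $J$, the summands are
independent and unbiased, which proves the second bound. For $M\asymp n$ and
$B\ge n$, both $\Delta$ and $\|\widehat\xi-\xi\|/\eps$ are $O_p(n^{-1})$. The
last assertion follows from Theorem~\ref{thm:prior}(ii), \eqref{eq:bayes} and
\eqref{eq:shift}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:necessity}}
\label{app:necessity}

\paragraph{Step 1: \eqref{eq:match} implies $a^2/L=o(\eps)$.}
Put $\alpha_n=a^2/L$, so that $\alpha_n\to0$. Suppose that $\alpha_n\ge k\eps$
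along a subsequence, with $k>0$. Along it, $L=O(\sqrt n)$, $\ell\to0$,
$a\eta\asymp\alpha_n^{1/2}$ and $\Delta=o(\alpha_n)$.

Choose an even $f\in C_c^\infty(\R^p)$ with $\E D^2f(G)=\Id$ and $\E D^4f(G)=0$.
Such a function exists: these conditions prescribe the integrals of $f$ against
finitely many linearly independent even Hermite functions, and a solution may be
replaced by its even part. By \eqref{eq:bayes}, the posterior expectation of $f$
is $\E f(G)+O(\eps^2)$ for every regular prior.

For this $f$, expansion \eqref{eq:taylor} extends by one order:
\[
F(x,R)=F_0(x)-\sum_{i,j}R_{ij}h_{ij}(x)+\mathcal Q_x(R)
+O\{\|R\|^3(1+\|x\|)^3\},
\]
where $\mathcal Q_x$ is a quadratic form whose coefficients, as functions of $x$,
lie in $\mathcal P_3$ uniformly in $\rho$. Substitute $x=S_M$ and take
expectations. Since $f_i=f_{ijk}=0$, Lemma~\ref{lem:joint}(b) and (c) show that
the first two terms contribute
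$\E f(G)+O(\eps^2+a\eps\eta+\Delta)=\E f(G)+o(\alpha_n)$. The remainder
contributes $O(\alpha_n^{3/2})$, and
$\E\mathcal Q_{S_M}(R)=a^2\E\mathcal Q_{S_M}(W)+o(\alpha_n)$.

The matrix $W$ is determined by the first $L$ steps. For each coefficient $h$ of
$\mathcal Q$, Lemma~\ref{lem:joint}(a) with $N=L$ shows that
$\E_Lh(S_M)-\E h(G_\rho)$ has $L^2$ norm $O(\eps+\sqrt\ell)=o(1)$. Here we use
that $S_L$ and $G_\ell$ have $L^r$ norms $O(\sqrt\ell)$. With \eqref{eq:W}, this
yields
\[
\E f(Y)=\E f(G)+a^2\,\E\overline{\mathcal Q}(W)+o(\alpha_n),
\]
where $\overline{\mathcal Q}$ is the quadratic Taylor term of the map
$R\mapsto\E F(G_\rho,R)$ on deterministic symmetric matrices. This map is the
expectation of $f$ under a centered Gaussian law with covariance
\[
\rho(\Id+R)^{-2}+(1-\rho)(\Id+R)^{-1}=\Id-(1+\rho)R+(1+2\rho)R^2+O(\|R\|^3).
\]
By the choice of $f$, its expectation under $N_p(0,\Id+\Gamma)$ is
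$\E f(G)+\frac12\tr\Gamma+O(\|\Gamma\|^3)$. Hence
$\overline{\mathcal Q}(R)=(\frac12+\rho)\tr R^2$.

It remains to bound $\E\tr W^2$ from below. The predictable part of $W$ has $L^2$
norm $O(\eps)=o(L^{-1/2})$. In Frobenius norm, its martingale part has second
moment
\[
\sum\nolimits_mv_m^2\,\E\|u_mu_m^\top-\E_{m-1}(u_mu_m^\top)\|_F^2 .
\]
Since $\sup_m\E\|c_{n,m}-c_*\|\to0$, the expectations in this sum converge,
uniformly in $m$, to $\E\|uu^\top-\Id\|_F^2$, where $u$ is the standardized score
at $c_*$. This limit is positive. Otherwise $uu^\top=\Id$ almost surely, which
would give $\tau_{ijk}=\delta_{ij}\E u_k=0$ at $c_*$. By \eqref{eq:v}, there is
$k'>0$ with $\E\tr W^2\ge k'/L$ eventually. Thus
$\E f(Y)-\E f(G)\ge k'\alpha_n/4\ge kk'\eps/4$ eventually, which contradicts
\eqref{eq:match}.

\paragraph{Step 2: matching the odd terms.}
Each of \eqref{eq:match} and \eqref{eq:conditions} implies $a^2/L=o(\eps)$, so we
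may assume this. The remainders in Proposition~\ref{prop:expansion} are then
$o(\eps)$. The quantity
$d\{\Psi(\beta,\chi),\Psi(\tilde\beta,\tilde\chi)\}/\eps$ is a fixed norm of the
finite-dimensional vector $(\beta-\tilde\beta,\chi-\tilde\chi)$. Therefore
\eqref{eq:match} is equivalent to
\[
U\tau+V\tau^H\to0\qquad\text{and}\qquad\beta-\beta_\pi\to0 .
\]
By linear independence, the first condition means $U,V\to0$. By
\eqref{eq:algebra}, this means $a\to a_{\rho_0}$ and $\ell\to\ell_{\rho_0}$.
Since $a_{\rho_0}\ge1/3$, the condition $a^2/L=o(\eps)$ then becomes
$L/\sqrt n\to\infty$. By \eqref{eq:location}, the second condition becomes
$\nabla\log\pi(c_*)=\nabla\log\pi_{\rho_0}(c_*)$, which $\pi_{\rho_0}$ satisfies.
\qed

\subsection{Proof of Theorem \ref{thm:comparison}}
\label{app:comparison}

Let $e(U,V)$ be as in Lemma~\ref{lem:mehler}, with $H$ and $\tau$ evaluated at
$c_*$. Suppose that $\Pi_n$ is within $o(\eps)$ of
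$\Psi(\beta,-\tau+U\tau+V\tau^H)$, where $\beta$ converges and
$(U,V)\to(U_0,V_0)$. The regular priors $e^{x^\top c}$, $x\in\R^p$, realize every
limit of $\beta_\pi$. If the approximation holds in total variation,
\eqref{eq:bayes} therefore gives $\mathcal E=e(U_0,V_0)$. If it holds in $\dsm$,
test against a fixed $f\in C_c^\infty$ with $|f|\le1$, let $n\to\infty$, and take
the supremum over $f$. This gives $\mathcal E\ge e(U_0,V_0)$.

The Wald approximation is within $O(\eps^2)$ of $\Psi(0,0)$ in total variation,
so $\mathcal E_{\mathrm W}=e(1,0)\in(0,\infty)$. Note also that $\rho_0<1$
implies $M=O(n)$.

(i) Here $U_0=1+\rho_0-\rho_0^2/2$ and $V_0=3\rho_0^2/2$.
Lemma~\ref{lem:mehler} gives $e(U_0,V_0)=U_0\,e(1,V_0/U_0)\ge U_0\,e(1,0)$. Both
$U_0$ and $V_0/U_0$ are strictly increasing in $\rho_0\in[0,1]$, so $e(U_0,V_0)$
is strictly increasing. At $\rho_0=0$ it equals $e(1,0)$.

(ii) Substituting $a=1$ and $\ell=\rho$ in \eqref{eq:UV} gives
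$U_0=-(2+\rho_0/2-\rho_0^2)$ and $V_0=-3\rho_0/2$. Thus $V_0/U_0\ge0$ and
$|U_0|\ge3/2$, and Lemma~\ref{lem:mehler} applies again.

(iii) Let $\Sigma(c)$ be $I(c)^{-1}$ multiplied by a nonnegative, smooth,
compactly supported cutoff that equals one within distance one of $K$. Replace
$I^{-1}$ by $\Sigma$ in the recursion and in the tail of Hybrid MPS-FP. By Doob's
inequality, the modified path moves more than distance one from $c_{n,0}$ with
probability $O(\eps^2)$. The two output laws therefore differ by $O(\eps^2)$ in
total variation.

For the modified path put $u_m=H^{1/2}\Sigma(c_{n,m-1})s_{n,m}$, so that
$c_{n,m}-c_{n,0}=\eps H^{-1/2}S_m$. These are bounded martingale differences.
Near $c_{n,0}$ we have $\Sigma I\Sigma=\Sigma=I^{-1}$, with derivative
$-I^{-1}(\partial I)I^{-1}$. Hence \eqref{eq:moments} holds with every
$\lambda_k$ replaced by $-1$. Given the path, $Y$ is
$N_p\{S_M,\sigma^2(\Id+\Gamma)\}$, where
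\[
\Gamma_{ij}=-\eps\sum\nolimits_k\tau_{ijk}S_{M,k}+O(\eps^2\|S_M\|^2).
\]
Expanding in $\Gamma$ as in \eqref{eq:taylor} gives, uniformly over $|f|\le1$,
\[
\E f(Y)=\E F_0(S_M)-\frac{\eps(1-\rho)}2\sum_{i,j,k}\tau_{ijk}
\E\{S_{M,k}\,\partial_{ij}F_0(S_M)\}+O(\eps^2).
\]
By Lemma~\ref{lem:joint}(a), the last expectation is $\rho f_{ijk}+O(\eps)$. By
Lemma~\ref{lem:joint}(b), the law of $Y$ is then within $O(\eps^2)$ in total
variation of $\Psi(0,\chi)$, where
\[
\chi=\Bigl\{\rho-\frac{\rho^2}2-\frac32\rho^2-3\rho(1-\rho)\Bigr\}\tau
=-\tau+(1-\rho)^2\tau .
\]
Thus $\mathcal E=e\{(1-\rho_0)^2,0\}=(1-\rho_0)^2\mathcal E_{\mathrm W}$. \qed

\subsection{Proof of Corollary \ref{cor:vmf}}

Concavity of $A$ is classical \citep{watson1983}. We verify the strict inequality
$A''<0$ on $(0,\infty)$. Put $\varrho=A/\kappa-A'$, so that
$\varrho'=-\varrho/\kappa-A''$. Differentiating the identity
$A'=1-A^2-(p-1)A/\kappa$ twice gives
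\[
A''=-2AA'+\frac{(p-1)\varrho}{\kappa},\qquad
A'''=-2(A')^2-\Bigl(2A+\frac{p-1}\kappa\Bigr)A''-\frac{2(p-1)\varrho}{\kappa^2}.
\]
The power series $A(\kappa)=\kappa/p-\kappa^3/\{p^2(p+2)\}+\cdots$ shows that
$A''<0$ for small $\kappa>0$. Suppose that $A''$ has a first positive zero
$\kappa_1$. Then $A'''(\kappa_1)\ge0$. Strict concavity on $(0,\kappa_1)$ and
$A(0)=0$ give $\varrho(\kappa_1)>0$, so the display gives $A'''(\kappa_1)<0$, a
contradiction. Hence $A''<0$ and $\varrho>0$ on $(0,\infty)$.

At $c=(\kappa,0,\dots,0)$ with $\kappa>0$, we have $\lambda_1=A'$ and
$\lambda_2=\dots=\lambda_p=A/\kappa>\lambda_1$. Moreover
$\partial_{111}\psi=A''<0$ and $\partial_{122}\psi=(A/\kappa)'=-\varrho/\kappa<0$.
So $\tau_{111}$ and $\tau_{122}$ are negative, and
\[
\tau^H_{111}/\tau_{111}=\lambda_1\ne(\lambda_1+2\lambda_2)/3
=\tau^H_{122}/\tau_{122}.
\]
This proves linear independence. By Theorem~\ref{thm:necessity}, a regular prior
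satisfies \eqref{eq:match} for all $c_*\ne0$ exactly when
$\nabla\log(\pi/\pi_{\rho_0})$ vanishes off the origin, that is, when
$\pi/\pi_{\rho_0}$ is constant. The stated formula follows from
$\det I=A'(A/\kappa)^{p-1}$ and $\tr I=1-A^2$. \qed

\end{document}
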